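# The Exact Threshold for Finding Binary Pairs with High Mutual Information by Bucketing

Claude

*Autonomous unpublished manuscript*

## Abstract

Ferdosi, Gholami Davoodi and Mohimani showed how to hash $N$ binary variables into buckets so that the pairs with more than $2-\lambda$ bits of mutual information are found at cost about $N^\lambda$. We determine how far this threshold can be lowered by bucketing. For every $1<\lambda<2$, the answer is
$$\lambda\,\bigl(1-h(1/\lambda)\bigr)\ \text{bits},$$
where $h$ is the binary entropy function. Above this value, a bucketing algorithm has expected cost $o(N^\lambda)$ on every input in which only $O(N)$ pairs have mutual information above a small constant. Below it, bucketing costs $\Omega(N^\lambda)$ on such inputs. The exponent in the lower bound is unchanged if the buckets are chosen using $o(N\log N)$ bits of information about the data. The hard instance consists of random disjoint sets, and it is strictly harder than the light bulb instance with the same mutual information. For alphabets of size $k$, we show that the threshold is $(2-\lambda)\log(1+k(2-\lambda))$ up to universal constant factors. The lower bounds concern bucketing, and do not apply to algorithms based on fast matrix multiplication.

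## 1 Introduction

A common first step in analyzing a dataset is to list the pairs of variables with high mutual information. With $N$ variables, checking every pair is often too slow. Ferdosi et al. [2020] proposed to send each variable to several buckets and to check only the pairs that share a bucket. For an alphabet of size $k$, their method finds the pairs with mutual information at least $(2-\lambda)\log k$. Its expected cost under their generative model is $O(N^\lambda\log^2N)$. The method does not need to know the joint distribution of any pair.

In this paper, we ask for the smallest threshold that any choice of buckets can reach at cost $N^\lambda$. For binary data, their result puts it at most at $2-\lambda$ bits. The lower bound of Dubiner [2010] for correlated uniform bits puts it at least at $1-h(1/\lambda)$ bits. We show that neither bound is tight, and that the threshold is exactly $\lambda(1-h(1/\lambda))$ bits. For example, pairs with half a bit of mutual information can be found with exponent about $1.154$ instead of $1.5$, and no bucketing method has a smaller exponent. Here and below, the algorithmic statements are for a fixed alphabet and for inputs with $O(N)$ noticeably dependent pairs.

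The formula comes from two sharp inequalities. The first gives the largest mutual information of two bits with a given correlation. The second says that the maximizer, although biased, is as hypercontractive at equal exponents as a Gaussian pair with the same correlation. We also extend the lower bound to data-dependent buckets, and find the order of the threshold for all $k$ and $\lambda$.

## 2 Related Work

Dubiner [2010] introduced bucketing codes and characterized their cost when the joint distribution of the dependent pair is known. For uniform bits that agree with probability $q>1/2$, known as the light bulb instance, the optimal exponent is $1/q$. Hypercontractivity is a standard source of hashing lower bounds [Motwani et al., 2007, Andoni et al., 2017], and Ahle and Knudsen [2020] developed this connection for biased bits. Our Lemmas 1 and 2 are forms of this known duality, and we prove them for completeness. Algorithm 1 uses a branching process in the manner of Christiani and Pagh [2017]. These works treat a given distribution or given similarity parameters. They do not identify the worst distribution with a given mutual information, which is the problem solved here.

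Andoni and Razenshteyn [2016] proved a tight lower bound for data-dependent hashing in Hamming space, for hash functions with descriptions of $N^{1-\Omega(1)}$ bits each. Our model is different. Buckets are arbitrary and may overlap, they may depend on both members of every dependent pair, and we bound the total description.

The hypercontractivity of a joint distribution was studied by Ahlswede and Gács [1976]. For its relation to maximal correlation, used in Lemma 3, see Kamath and Anantharam [2016]. For biased spaces and positive correlation, the optimal constants are in general worse than the Gaussian ones [Oleszkiewicz, 2003, Wolff, 2007]. Lemma 5 shows that nothing is lost for negative correlation at equal exponents.

Guo [2026] recently proved a conjecture of Anantharam et al. [2013]: two bits with strong data processing constant $s^*$ have at most $1-h((1+\sqrt{s^*})/2)$ bits of mutual information. That bound fails if $\sqrt{s^*}$ is replaced by the correlation $\rho$, which can be smaller. Lemma 4 shows that the sharp correction is a factor $2/(1+\rho)$.

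Outside the bucketing model, Valiant [2015] and Karppa et al. [2018] find correlated pairs by fast matrix multiplication. The latter solve the light bulb problem with exponent arbitrarily close to $2\omega/3$ for any constant correlation. This is at most $3/2$ under the recently announced bound $\omega\le 9/4$ [OpenAI, 2026]. For weak dependence, such methods are asymptotically faster than any bucketing method.

## 3 Definitions

Information is measured in nats unless we say bits, and $h$ is measured in bits. Throughout, $k\ge2$, $1<\lambda<2$, and
$$\theta=\frac2\lambda-1\in(0,1),\qquad p=1-\frac\lambda2=\frac{\theta}{1+\theta}.$$

**Definition 1 (Sources)** *A source is a distribution $P$ on $[k]\times[k]$. Its marginals are $\mu$ and $\nu$, and $L(x,y)=P(x,y)/(\mu(x)\nu(y))$ on their supports. Its mutual information is*
$$I(P)=E_P\ln L=E_{\mu\otimes\nu}\,\varphi(L-1),\qquad \varphi(z)=(1+z)\ln(1+z)-z\ge0. \tag{1}$$
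*Its maximal correlation $\rho(P)$ is the maximum of $E_P[\xi(x)\eta(y)]$ over functions of mean zero and variance one, or $0$ if a marginal is a point mass.*

The two largest singular values of the matrix $P(x,y)/\sqrt{\mu(x)\nu(y)}$ are $1$ and $\rho(P)$.

**Definition 2 (Empirical Mutual Information)** *A data point is a string in $[k]^S$. For data points $X,Y$, let $\hat P_{X,Y}$ be the distribution of their pair of symbols at a uniformly random coordinate. Its marginals are $\hat P_X$ and $\hat P_Y$, and $\hat I(X,Y)=I(\hat P_{X,Y})$.*

**Definition 3 (Hypercontractivity)** *For $a,b\in(0,1]$, a source is $(a,b)$-hypercontractive if all $f,g\ge0$ satisfy*
$$E_P[f(x)g(y)]\le\|f\|_{1/a}\,\|g\|_{1/b}, \tag{2}$$
*with norms taken under $\mu$ and $\nu$. Define*
$$\tau_k(\lambda)=\sup\{I(P): P\text{ is }(a,b)\text{-hypercontractive for some }a+b=\lambda\}. \tag{3}$$

Decreasing $a$ or $b$ preserves (2).

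## 4 Problem Statement and Model

We are given data points $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ and a threshold $\tau$. The goal is to find the pairs with $\hat I(X_i,Y_j)\ge\tau$.

**Definition 4 (Bucket System)** *A bucket system is a finite list of pairs $(A_v,B_v)$ of subsets of $[k]^S$. A pair $(X,Y)$ collides if it lies in some $A_v\times B_v$. With $n_v=|\{i:X_i\in A_v\}|$ and $m_v=|\{j:Y_j\in B_v\}|$, the cost of the system is*
$$\sum_v\,(n_v+m_v+n_vm_v). \tag{4}$$

The three terms count the two kinds of insertions and the checks, as in Lemma 2 of Ferdosi et al. [2020]. Any collection of their decision trees and bands is a bucket system. Our lower bounds charge nothing for locating the buckets of a point.

The version with a single list is no easier. One can merge the two lists and add the mirror image of each bucket, which only doubles the cost.

Some sparsity is necessary, since the output can have size $N^2$. We measure it by the number of pairs with $\hat I>\gamma$, for a small constant $\gamma$.

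**Remark 1** *If $X\sim\mu^S$ and $Y\sim\nu^S$ are independent, then $\hat I(X,Y)\le D_{KL}(\hat P_{X,Y}\|\mu\otimes\nu)$. By the method of types, this exceeds $\gamma$ with probability at most $(S+1)^{k^2}e^{-\gamma S}$. So for $S\ge C\log N$ with $C=C(k,\gamma)$, with high probability no independent pair has $\hat I>\gamma$. No assumption on the marginals is needed.*

Sections 5 and 6 show that $\tau_k(\lambda)$ is the threshold for cost $N^\lambda$. Sections 7 and 8 evaluate it.

## 5 Searching for Dependent Pairs Using Random Trees

A source with mutual information above $\tau_k(\lambda)$ admits a useful test on a constant number of coordinates.

**Lemma 1** *If $I(P)>\tau_k(\lambda)$, there are integers $n,w$, sets $A,B\subseteq[k]^n$, and a real $R>1$ such that*
$$wP^n(A\times B)>2,\qquad w\max\{\mu^n(A),\nu^n(B)\}<R^{\lambda-1},\qquad w\mu^n(A)\nu^n(B)<R^{\lambda-2}. \tag{5}$$

Appendix A contains the proof.

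Fix $\tau>\tau_k(\lambda)$. The inequalities in (5) are strict. So each $P$ with $I(P)\ge\tau$ has parameters $\lambda_P\in(1,\lambda)$ and $\delta_P>0$ with the following properties, for all distributions $Q,\mu',\nu'$.

- (i) If $\|Q-P\|_1<\delta_P$, then $wQ^n(A\times B)\ge2$.
- (ii) If $\|\mu'-\mu\|_1<\delta_P$, then $w\mu'^{\,n}(A)\le R^{\lambda_P-1}$. The same holds for $\nu'$, $\nu$ and $B$.
- (iii) If $\|Q-\mu\otimes\nu\|_1<3\delta_P$, then $wQ^n(A\times B)\le R^{\lambda_P-2}$.

The set $\{P:I(P)\ge\tau\}$ is compact, so finitely many of the balls in (i) cover it. Let $\mathcal P$ be the set of their centers. This set and its tests depend only on $k,\lambda,\tau$, and are built into the algorithm.

**Algorithm 1 (Bucketing by Random Trees)** For each $P\in\mathcal P$, do the following $\lceil3\log_2N\rceil$ times independently.

1. Take a complete $w$-ary tree of depth $\lceil\log_RN\rceil$. Give each node other than the root an independent uniform tuple of coordinates from $[S]^n$.
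2. Place at the root each $X_i$ with $\|\hat P_{X_i}-\mu\|_1<\delta_P$ and each $Y_j$ with $\|\hat P_{Y_j}-\nu\|_1<\delta_P$.
3. Pass $X_i$ from a node to each child on whose tuple it spells a word of $A$. Do the same for $Y_j$ with $B$. Expand only the nodes that hold a point.
4. Use the leaves as buckets, and check the colliding pairs.

**Theorem 1** *Fix $k$, $\lambda$ and $\tau>\tau_k(\lambda)$. There are $\gamma,\varepsilon>0$ such that the following holds on every input. With probability at least $1-1/N$, Algorithm 1 makes all pairs with $\hat I\ge\tau$ collide. If $D$ pairs have $\hat I>\gamma$, its expected cost is*
$$O\bigl(N^{\lambda-\varepsilon}(1+D/N)\bigr).$$
*Its expected running time obeys the same bound, apart from $O(NS)$ time to read the data and $O(S)$ time per check.*

The proof is in Appendix B.

## 6 Complexity of Arbitrary Bucket Systems

The next lemma bounds the sensitivity of a bucket system by its expected cost on independent points.

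**Lemma 2** *Let $P$ be $(a,b)$-hypercontractive with $a+b=\lambda$. For any bucket system, put $\alpha_v=\mu^S(A_v)$ and $\beta_v=\nu^S(B_v)$. A pair drawn from $P^S$ collides with probability at most*
$$N^{-\lambda}\sum_v\,(N\alpha_v+N\beta_v+N^2\alpha_v\beta_v). \tag{6}$$

We now allow the algorithm to inspect all the data before it chooses its buckets. The only restriction is that the choice can be described with $\ell N$ bits.

**Theorem 2** *Let $P$ be as in Lemma 2, and draw $(X_1,Y_1),\dots,(X_N,Y_N)$ independently from $P^S$. Let $\ell\ge0$, and let $\mathcal F$ be a family of at most $2^{\ell N}$ bucket systems, chosen independently of the data. With probability at least $1-2^{-N}$, every system in $\mathcal F$ that makes at least half of the pairs $(X_i,Y_i)$ collide has cost at least*
$$2^{-4\ell-16}N^\lambda .$$

Lemma 2 and Theorem 2 are proved in Appendix C.

**Remark 2** *For $\tau<\tau_k(\lambda)$, we may take $I(P)>\tau$. Fix any $\gamma>0$ and let $S\ge C\log N$ with $C$ large. With high probability, all $N$ planted pairs have $\hat I>\tau$ and all other pairs have $\hat I\le\gamma$. The hard inputs therefore have $D\le N$. On them, data-independent buckets cost $\Omega(N^\lambda)$, and buckets selected with $o(N\log N)$ bits cost $N^{\lambda-o(1)}$.*

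**Remark 3** *The limit $o(N\log N)$ is best possible. On these inputs, prefixes of length $O(\log N)$ distinguish the points of each list with high probability. So $O(N\log N)$ bits describe one private bucket for each planted pair, at total cost $3N$.*

The lower bound also holds when cost is averaged over a Dirichlet prior, which is how Ferdosi et al. [2020] measure it.

**Corollary 1** *Fix $k$, $\lambda$, $\tau<\tau_k(\lambda)$ and a Dirichlet prior, and let $S$ be at least a sufficiently large constant. Let the $2N$ points be independent, each with i.i.d. symbols from its own distribution drawn from the prior. Suppose a random data-independent bucket system makes each pair of strings with $\hat I\ge\tau$ collide with probability at least $1/2$. Then its expected cost is $\Omega(N^\lambda)$.*

The proof is in Appendix D.

## 7 The Threshold for Binary Data

Three lemmas determine $\tau_2$. The first is standard.

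**Lemma 3** *If $P$ is $(a,b)$-hypercontractive with $a+b=\lambda$, then $\rho(P)\le\theta$.*

**Lemma 4** *Every binary source with $\rho(P)=\rho<1$ satisfies*
$$I(P)\le F(\rho):=\ln(1+\rho)+\frac{1-\rho}{1+\rho}\ln(1-\rho). \tag{7}$$

**Lemma 5** *Let $\mu$ be a distribution on $[k]$ whose nonzero masses are all at least $p$. Then*
$$P(x,y)=(1+\theta)\mu(x)\mu(y)-\theta\mu(x)\mathbf 1[x=y] \tag{8}$$
*is a source with both marginals $\mu$, and it is $(\lambda/2,\lambda/2)$-hypercontractive.*

These lemmas are proved in Appendix E. Together they give our main result.

**Theorem 3** *For every $1<\lambda<2$,*
$$\tau_2(\lambda)=\lambda\bigl(1-h(1/\lambda)\bigr)\ \text{bits}.$$
*The supremum in (3) is attained by*
$$P_\lambda=\begin{pmatrix}\lambda-1&1-\lambda/2\\ 1-\lambda/2&0\end{pmatrix}.$$

*Proof.* We have $F'(\rho)=-2\ln(1-\rho)/(1+\rho)^2\ge0$. Hence Lemmas 3 and 4 give $\tau_2(\lambda)\le F(\theta)$. The source (8) with $\mu=(1-p,p)$ is $P_\lambda$, so Lemma 5 gives $\tau_2(\lambda)\ge I(P_\lambda)$. Finally,
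$$I(P_\lambda)=\lambda\ln\frac2\lambda+(\lambda-1)\ln(\lambda-1).$$
This equals both $F(\theta)$ and $\lambda(1-h(1/\lambda))\ln2$. ∎

**Remark 4** *A pair drawn from $P_\lambda^S$ encodes two random disjoint subsets of $[S]$, each of density $p$. The light bulb instance with exponent $\lambda$ has $1-h(1/\lambda)$ bits of mutual information. Thus disjoint sets are equally hard to find while carrying $\lambda$ times as much information.*

**Remark 5** *The function $\tau_2$ is continuous and strictly decreasing, so its inverse gives the optimal bucketing exponent for each threshold. For a threshold of $\tau\to0$ nats, this exponent is $2-2\sqrt\tau+O(\tau)$. The saving in Ferdosi et al. [2020] is linear in $\tau$.*

## 8 The Threshold for Larger Alphabets

Lemma 5 supplies hard sources when $k(2-\lambda)$ is bounded. For the remaining range we apply the following criterion to Ramanujan graphs and their complements.

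**Lemma 6** *Suppose that $L\le T^{\theta/3}$ everywhere and $\rho(P)\le\theta/(3T)$ for some $T\ge1$. Then $P$ is $(\lambda/2,\lambda/2)$-hypercontractive.*

**Theorem 4** *(a) There is a universal $c>0$ such that for all $k\ge2$ and $1<\lambda<2$,*
$$c\ \le\ \frac{\tau_k(\lambda)}{(2-\lambda)\ln\bigl(1+k(2-\lambda)\bigr)}\ \le\ 16 .$$

*(b) If $\lambda\ge2-2/k$, then*
$$\frac{(k-1)(2-\lambda)^2}{4}\le\tau_k(\lambda)\le\ln\Bigl(1+\frac{(k-1)(2-\lambda)^2}{\lambda^2}\Bigr).$$
*For $k\ge3$ and $\lambda=2-2/k$, the upper bound is attained, and $\tau_k(\lambda)=\ln\frac{k}{k-1}$.*

Lemma 6 is proved in Appendix F and Theorem 4 in Appendix G.

**Remark 6** *The two bounds in (b) differ by a factor of at most $4/\lambda^2$, which tends to $1$ as $\lambda\to2$. By (a), bucketing can lower the threshold $(2-\lambda)\ln k$ by a factor of order $\ln k/\ln(1+k(2-\lambda))$, and no more.*

## 9 Numerical Comparison

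The table lists the binary thresholds in bits, computed from the formulas.

| $\lambda$ | 1.1 | 1.25 | 1.5 | 1.75 | 1.9 |
|---|---|---|---|---|---|
| Upper bound of Ferdosi et al. [2020] | 0.9 | 0.75 | 0.5 | 0.25 | 0.1 |
| **Exact threshold (Theorem 3)** | **0.6166** | **0.3476** | **0.1226** | **0.0259** | **0.0038** |
| Lower bound from Dubiner [2010] | 0.5605 | 0.2781 | 0.0817 | 0.0148 | 0.0020 |

The comparison is asymptotic in $N$. The constants in Algorithm 1 come from a compactness argument, and we make no claim about its speed in practice.

## 10 Conclusion

For binary data with $O(N)$ noticeably dependent pairs, bucketing at cost $N^\lambda$ reaches every threshold above $\lambda(1-h(1/\lambda))$ bits and none below it. Adapting the buckets to the data does not change the exponent unless their description has order $N\log N$ bits. For larger alphabets we found the threshold up to a universal constant, and exactly at $\lambda=2-2/k$. A closed form for the whole curve when $k\ge3$ remains open.

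## Appendix A: Proof of Lemma 1

Let $\mathcal C$ be the set of triples
$$(x,y,z)=\bigl(-\ln\mu^n(A),\,-\ln\nu^n(B),\,-\ln P^n(A\times B)\bigr)$$
over all $n,A,B$ with $P^n(A\times B)>0$. Taking Cartesian products shows that $\mathcal C$ is closed under addition. Hence the closure $\overline{\mathcal C}$ of its positive multiples is a convex cone.

We claim that some point of $\overline{\mathcal C}$ satisfies
$$z-x<\lambda-1,\qquad z-y<\lambda-1,\qquad z-x-y<\lambda-2. \tag{9}$$

Suppose not. Then the image of $\overline{\mathcal C}$ under the three linear forms in (9) misses an open orthant. A separating hyperplane gives weights $c_1,c_2,c_3\ge0$ with sum $1$ such that, on $\overline{\mathcal C}$,
$$c_1(z-x)+c_2(z-y)+c_3(z-x-y)\ge\lambda-1-c_3 .$$
With $a=c_1+c_3$ and $b=c_2+c_3$, this reads $z-ax-by\ge\lambda-a-b$. Since $\overline{\mathcal C}$ is a cone, we get $a+b\ge\lambda$ and $z\ge ax+by$. In particular $a,b\in(0,1]$, and
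$$P^n(A\times B)\le\mu^n(A)^a\,\nu^n(B)^b\qquad\text{for all }n,A,B.$$

For $f,g\ge0$, each of $f^{\otimes n}$ and $g^{\otimes n}$ takes at most $(n+1)^k$ values. If $f^{\otimes n}$ equals $u$ on $A$, then $u\,\mu^n(A)^a\le\|f\|_{1/a}^n$, and likewise for $g$. Summing over pairs of level sets gives
$$(E_P[fg])^n\le(n+1)^{2k}\,\|f\|_{1/a}^n\,\|g\|_{1/b}^n .$$
Taking $n$-th roots and letting $n\to\infty$ shows that $P$ is $(a,b)$-hypercontractive. After scaling $(a,b)$ down to have sum $\lambda$, this contradicts $I(P)>\tau_k(\lambda)$. The claim follows.

Since (9) is an open condition, it holds at $t(x_0,y_0,z_0)$ for some $t>0$ and $(x_0,y_0,z_0)\in\mathcal C$. Take the $m$-th Cartesian powers of the corresponding sets, and put
$$R=e^{m/t},\qquad w=\lceil3e^{mz_0}\rceil\le4e^{mz_0}.$$
The first inequality of (5) holds. The quantities in the others are at most $4R^{t(z_0-x_0)}$, $4R^{t(z_0-y_0)}$ and $4R^{t(z_0-x_0-y_0)}$. By (9), they satisfy (5) for large $m$. ∎

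## Appendix B: Proof of Theorem 1

If $\mathcal P$ is empty there is nothing to find. Otherwise put $\lambda'=\max_{P\in\mathcal P}\lambda_P<\lambda$ and $\gamma=\min_{P\in\mathcal P}\delta_P^2/2$.

**Sensitivity.** Let $\hat I(X,Y)\ge\tau$. Then $Q=\hat P_{X,Y}$ is within $\delta_P$ of some $P\in\mathcal P$, and both points are placed at the root of each tree for $P$. From a node holding both points, each child receives both independently with probability $q=Q^n(A\times B)$. By (i), $wq\ge2$.

Let $s_j$ be the probability that some node at depth $j$ holds both. Then $s_0=1$, and $s_j\ge1/2$ implies
$$s_{j+1}=1-(1-qs_j)^w\ge1-e^{-1}>1/2.$$
All repetitions therefore miss the pair with probability at most $N^{-3}$. A union bound over the $N^2$ pairs proves the first claim.

**Cost.** Consider one tree. By (ii), the expected number of nodes at depth $j$ that hold a given point is at most $R^{(\lambda'-1)j}$. Summed over all depths, this is $O(N^{\lambda'-1})$.

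Suppose a pair at the root has $\hat I\le\gamma$. Pinsker's inequality gives $\|\hat P_{X,Y}-\hat P_X\otimes\hat P_Y\|_1\le\delta_P$, so $\|\hat P_{X,Y}-\mu\otimes\nu\|_1<3\delta_P$. By (iii), this pair shares at most $N^{\lambda'-2}$ leaves in expectation. Each of the other $D$ pairs shares at most as many leaves as hold its first point.

The expected cost of the tree is thus $O(N^{\lambda'}+DN^{\lambda'-1})$. Building it takes $O(wn)=O(1)$ time for each occurrence of a point at a node. There are $O(\log N)$ trees, so $\varepsilon=(\lambda-\lambda')/2$ suffices. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 2

### C.1 Proof of Lemma 2

Applying (2) to one coordinate at a time shows that it also holds for $P^S$. Hence $P^S(A_v\times B_v)\le\alpha_v^a\beta_v^b$. Moreover,
$$N^\lambda\alpha_v^a\beta_v^b=(N\alpha_v)^{1-b}(N\beta_v)^{1-a}(N^2\alpha_v\beta_v)^{a+b-1}\le N\alpha_v+N\beta_v+N^2\alpha_v\beta_v,$$
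because the three exponents are nonnegative and sum to one. Now sum over $v$. ∎

### C.2 Proof of Theorem 2

Put $q=2^{-4\ell-8}$ and $K=qN^{\lambda-1}/18$, and fix one bucket system. Let $\mathcal E$ be the event that at least $N/2$ planted pairs collide and the cost is at most $KN/8$. Since $KN/8\ge2^{-4\ell-16}N^\lambda$, a union bound over $\mathcal F$ reduces the theorem to
$$\Pr(\mathcal E)\le2^{-(\ell+1)N}.$$

For strings $x,y$, let $d(x)$, $d'(y)$ and $c(x,y)$ count the buckets with $x\in A_v$, with $y\in B_v$, and with both. We reveal the planted pairs in order. Define
$$C_t(x)=d(x)+\sum_{j<t}c(x,Y_j),\qquad U_t=\{x:C_t(x)\le K\},\qquad V=\{y:d'(y)\le K\},$$
$$V_t=\Bigl\{y\in V:\ E_{x\sim\mu^S}\bigl[\mathbf 1_{U_t}(x)\,c(x,y)\bigr]\le16K/N\Bigr\}.$$
The sets $U_t$ and $V_t$ depend only on the first $t-1$ pairs. Call $t$ *good* if $(X_t,Y_t)$ collides and lies in $U_t\times V_t$.

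**On $\mathcal E$, at least $N/4$ indices are good.** The cost (4) equals
$$\sum_id(X_i)+\sum_jd'(Y_j)+\sum_{i,j}c(X_i,Y_j)\ \ge\ \sum_t\bigl(C_t(X_t)+d'(Y_t)\bigr).$$
So on $\mathcal E$, at most $N/8$ indices have $X_t\notin U_t$ or $Y_t\notin V$.

Next consider the potential
$$\Phi_t=E_{x\sim\mu^S}\min\{C_t(x),2K\},$$
which is nondecreasing and lies in $[0,2K]$. Suppose $Y_t\in V\setminus V_t$. Every $x\in U_t$ then has $C_{t+1}(x)\le K+d'(Y_t)\le2K$, so its increment $c(x,Y_t)$ is not truncated. Hence $\Phi_{t+1}-\Phi_t>16K/N$. This can happen at most $N/8$ times.

Removing both kinds of indices from the $N/2$ colliding ones leaves at least $N/4$.

**Each index is unlikely to be good.** Condition on the first $t-1$ pairs, and apply Lemma 2 to the buckets $(A_v\cap U_t,\,B_v\cap V_t)$. For these buckets,
$$\sum_v\alpha_v=E[\mathbf 1_{U_t}d]\le K,\qquad\sum_v\beta_v=E[\mathbf 1_{V_t}d']\le K,\qquad\sum_v\alpha_v\beta_v\le\frac{16K}N,$$
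where the last bound follows from the definition of $V_t$. So $t$ is good with conditional probability at most $18KN^{1-\lambda}=q$.

A union bound over the sets of $\lceil N/4\rceil$ indices gives $\Pr(\mathcal E)\le2^Nq^{N/4}=2^{-(\ell+1)N}$. ∎

## Appendix D: Proof of Corollary 1

Take $P$ as in Lemma 2 with $I(P)>\tau$, and a small constant $\eta>0$. Given any distributions $\mu',\nu'$, form $P'$ as follows. Draw $(x,y)$ from $P$. With probability $\eta$, replace $x$ by a fresh sample from $\mu'$. Independently, do the same to $y$ with $\nu'$.

Then $E_{P'}[fg]=E_P[\bar f\bar g]$, where $\bar f=(1-\eta)f+\eta E_{\mu'}f$ and $\bar g$ is defined likewise. By Jensen's inequality, the norms of $\bar f$ and $\bar g$ under the old marginals are at most those of $f$ and $g$ under the new ones. So $P'$ is $(a,b)$-hypercontractive.

We have $\|P'-P\|_1\le4\eta$, and a pair from $P'^S$ has $E\|\hat P_{X,Y}-P'\|_1\le k/\sqrt S$. For small $\eta$ and large $S$, uniformly in $\mu'$ and $\nu'$, this pair has $\hat I\ge\tau$ with probability at least $1/2$. It therefore collides with probability at least $1/4$. By Lemma 2, the sum in (6), computed with the marginals of $P'$, has expectation at least $N^\lambda/4$.

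The expected cost in the corollary is the average of this sum over two independent marginals drawn from the prior. As $\mu'$ and $\nu'$ vary, the marginals $(1-\eta)\mu+\eta\mu'$ and $(1-\eta)\nu+\eta\nu'$ fill two full-dimensional simplices. Each has positive prior mass, independent of $N$ and $S$. ∎

## Appendix E: Proofs of Lemmas 3, 4 and 5

### E.1 Proof of Lemma 3

Assume $\rho=\rho(P)>0$, and let $\xi,\eta$ attain it. Substitute $f=1+\varepsilon s\xi$ and $g=1+\varepsilon t\eta$ in (2). The terms of order $\varepsilon^2$ give
$$2\rho st\le(1/a-1)s^2+(1/b-1)t^2\qquad\text{for all real }s,t.$$
Using $ab\le\lambda^2/4$, we obtain
$$\rho^2\le\Bigl(\frac1a-1\Bigr)\Bigl(\frac1b-1\Bigr)=1-\frac{\lambda-1}{ab}\le1-\frac{4(\lambda-1)}{\lambda^2}=\theta^2.\qquad∎$$

### E.2 Proof of Lemma 4

If $\rho=0$, the bits are independent. Otherwise let $\xi,\eta$ attain $\rho$. Since $\{1,\xi\}$ and $\{1,\eta\}$ are orthonormal bases, $L=1+\rho\,\xi\eta$.

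For some $u>0$, the variable $\xi$ takes the values $u$ and $-1/u$, with probabilities proportional to $1/u$ and $u$. The same holds for $\eta$ with some $v>0$. Put
$$s=uv+\frac1{uv},\qquad t=\frac uv+\frac vu .$$
Under $\mu\otimes\nu$, the four outcomes give $\xi\eta$ the values $z=uv,\ 1/(uv),\ -u/v,\ -v/u$. Each outcome has probability $1/(|z|(s+t))$. We have $s\ge2$, and $L\ge0$ gives $2\le t\le\rho+1/\rho$.

Taylor's formula gives $\varphi(\rho z)=z^2\int_0^\rho\frac{\rho-x}{1+xz}\,dx$. Substituting in (1) and pairing the outcomes of equal sign yields
$$(s+t)\,I(P)=G_+(s)+G_-(t),$$
where
$$G_+(s)=\int_0^\rho(\rho-x)\frac{s+2x}{1+xs+x^2}\,dx,\qquad G_-(t)=\int_0^\rho(\rho-x)\frac{t-2x}{1-xt+x^2}\,dx .$$
Both denominators are positive for $0\le x<\rho$. The derivatives of the two fractions, in $s$ and in $t$ respectively, are
$$\frac{1-x^2}{(1+xs+x^2)^2}\qquad\text{and}\qquad\frac{1-x^2}{(1-xt+x^2)^2}.$$
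The first is at most $1$, so $G_+'\le\rho^2/2$. The second is nondecreasing in $t$, so $G_-$ is convex. Also,
$$F(\rho)=\frac{\varphi(\rho)+\varphi(-\rho)}{1+\rho}\ge\frac{\rho^2}{1+\rho}\ge\frac{\rho^2}2 .$$

It follows that
$$\Delta(s,t)=G_+(s)+G_-(t)-(s+t)F(\rho)$$
is nonincreasing in $s$ and convex in $t$. It therefore suffices to check $\Delta\le0$ at two points.

At $(s,t)=(2,2)$,
$$\Delta=2\varphi(\rho)+2\varphi(-\rho)-4F(\rho)=-2(1-\rho)F(\rho)\le0.$$

At $(s,t)=(2,\rho+1/\rho)$, we have $s+t=(1+\rho)^2/\rho$ and
$$\begin{aligned}G_+(s)+G_-(t)&=2\varphi(\rho)+\frac{\varphi(-\rho^2)}{\rho}+\rho\,\varphi(-1)\\&=2(1+\rho)\ln(1+\rho)+\frac{1-\rho^2}{\rho}\ln(1-\rho^2)=\frac{(1+\rho)^2}{\rho}F(\rho).\end{aligned}$$
So $\Delta=0$ there. ∎

### E.3 Proof of Lemma 5

The condition on the masses makes (8) nonnegative, and its marginals are $\mu$. Put $r=1+\theta=2/\lambda$, whose conjugate exponent is $r/\theta$. Expectations without a subscript are under $\mu$.

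By scaling, assume $f=1+z$ with $Ez=0$. On the support of $\mu$ we have $0\le f\le1/p$, so $-1\le z\le1/\theta$. From (8), $E_P[fg]=E[(1-\theta z)g]$. By Hölder's inequality, it suffices to prove
$$E(1-\theta z)^{r/\theta}\le\bigl(E(1+z)^r\bigr)^{1/\theta}. \tag{10}$$

On $[-1,1/\theta]$, define
$$H(z)=\frac{(1+z)^r-1-rz}{\theta}-\Bigl((1-\theta z)^{r/\theta}-1+rz\Bigr).$$
Then $H(0)=H'(0)=0$. In the interior of the interval,
$$H''(z)=r\Bigl[\Bigl(\frac1{1+z}\Bigr)^{1-\theta}-\bigl((1-\theta z)^{1/\theta}\bigr)^{1-\theta}\Bigr]\ge0,$$
because $(1-\theta z)^{1/\theta}\le e^{-z}\le1/(1+z)$. Hence $H\ge0$.

Taking expectations and then using Bernoulli's inequality gives
$$E(1-\theta z)^{r/\theta}\le1+\frac{E(1+z)^r-1}{\theta}\le\bigl(E(1+z)^r\bigr)^{1/\theta},$$
which is (10). ∎

## Appendix F: Proof of Lemma 6

Put $r=1+\theta$, $\rho=\rho(P)$ and $\kappa=T^{\theta/3}-1$. Normalize $f,g\ge0$ so that $Ef=Eg=1$. Write $f_1=\min(f,T)$ and $f_2=f-f_1$, and split $g$ in the same way.

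The covariance $\Gamma(f,g)=E_{\mu\otimes\nu}[(L-1)fg]$ satisfies
$$\begin{aligned}\Gamma(f,g)&=\Gamma(f_1,g_1)+\Gamma(f_2,g)+\Gamma(f_1,g_2)\\&\le\rho\sqrt{\operatorname{Var}f_1\operatorname{Var}g_1}+\kappa Ef_2+\kappa Eg_2\ \le\ W_f+W_g,\end{aligned}$$
where $W_f=\frac\rho2\operatorname{Var}f_1+\kappa Ef_2$. Thus $E_P[fg]\le(1+W_f)(1+W_g)$. By symmetry, it suffices to show $(1+W_f)^r\le Ef^r$.

Since $\operatorname{Var}f_1\le T$, we have $W_f\le1+\kappa$. Therefore
$$(1+W_f)^r\le(1+W_f)^2\le1+(3+\kappa)W_f. \tag{11}$$

Let $\psi(u)=u^r-1-r(u-1)$, so that $\psi(1)=\psi'(1)=0$. We have $\psi''\ge\theta T^{\theta-1}$ on $(0,T]$ and $\psi'\ge T^\theta-1$ on $[T,\infty)$. It follows that
$$Ef^r-1=E\psi(f)\ge\tfrac12\theta T^{\theta-1}E(f_1-1)^2+(T^\theta-1)Ef_2. \tag{12}$$

Finally, $E(f_1-1)^2\ge\operatorname{Var}f_1$, and
$$(3+\kappa)\rho\le3T^{\theta/3}\rho\le\theta T^{\theta-1},\qquad(3+\kappa)\kappa\le(1+\kappa)^3-1=T^\theta-1.$$
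So the right side of (12) is at least $(3+\kappa)W_f$, and (11) completes the proof. ∎

## Appendix G: Proof of Theorem 4

### G.1 Part (b)

By Jensen's inequality, $I(P)\le\ln E_PL$. The quantity $E_PL$ is the sum of the squared singular values of $P(x,y)/\sqrt{\mu(x)\nu(y)}$. Hence Lemma 3 gives, for every $\lambda$,
$$\tau_k(\lambda)\le\ln\bigl(1+(k-1)\theta^2\bigr). \tag{13}$$

If $\lambda\ge2-2/k$, then $p\le1/k$. Apply Lemma 5 with $k-1$ symbols of mass $p$ and one symbol carrying the rest. Then $L$ vanishes at $k-1$ diagonal entries, each of product measure $p^2$. Since $\varphi\ge0$ and $\varphi(-1)=1$, equation (1) gives $I(P)\ge(k-1)p^2$.

When $p=1/k$, this source is uniform on $\{x\ne y\}$. Its mutual information is $\ln\frac k{k-1}$, which matches (13) because $\theta=1/(k-1)$.

### G.2 Upper Bound in Part (a)

Let $P$ be $(a,b)$-hypercontractive with $a+b=\lambda$. Put $s=2-\lambda$, so that $s/2\le\theta\le s$.

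**Case 1: $ks\le1$.** By (13), $I(P)\le ks^2\le s\ln(1+ks)/\ln2$.

**Case 2: $ks^2\ge1/4$.** Indicators of single symbols in (2) give $P(x,y)\le\mu(x)^a\nu(y)^b$. Each marginal has entropy at most $\ln k$, so
$$I(P)\le(1-a)\ln k+(1-b)\ln k=s\ln k.$$
This recovers the threshold of Ferdosi et al. [2020]. Since $(1+ks)^2\ge(1+\sqrt k/2)^2\ge\sqrt k$, it is at most $4s\ln(1+ks)$.

**Case 3: $ks>1$ and $ks^2<1/4$.** Here $s<1/2$, and $t=s/(1-s)\le2s<1$. Both $a$ and $b$ are at least $1-s$, so $P$ is $(1-s,1-s)$-hypercontractive. By duality, $\bar f(y)=E_P[f(x)\mid y]$ satisfies
$$E\bar f^{1/s}\le\bigl(Ef^{1+t}\bigr)^{1/t}. \tag{14}$$

Fix a symbol $x$ of mass $\mu_x>0$, and take $f=1-s+s\mathbf 1_{\{x\}}/\mu_x$. Then $Ef=1$ and $\bar f=1+sz$, where $z(y)=L(x,y)-1$ has mean zero under $\nu$. Put $\chi_x=E_\nu z^2$.

For $z\ge-1$, the second derivative of $(1+sz)^{1/s}$ is
$$(1-s)(1+sz)^{1/s-2}\ge(1-s)^{1/s-1}\ge1/e.$$
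So the left side of (14) is at least $1+\chi_x/(2e)$.

For the right side, let $\zeta(u)=((1+u)^t-1)/t$. This function is increasing and concave, and $\zeta(u)\le u$. Since $f\le1$ away from $x$,
$$\frac1t\ln Ef^{1+t}\le\frac{E[f(f^t-1)]}t\le(\mu_x+s)\,\zeta(s/\mu_x)\le s+s\,\zeta(s/\mu_x).$$

Combining the two estimates,
$$D_{KL}\bigl(P(\cdot\mid x)\,\|\,\nu\bigr)\le\ln(1+\chi_x)\le2e\ln\Bigl(1+\frac{\chi_x}{2e}\Bigr)\le2es\bigl(1+\zeta(s/\mu_x)\bigr).$$
Averaging over $x\sim\mu$ and using concavity gives $I(P)\le2es(1+\zeta(ks))$.

Now $\zeta(ks)\le(1+ks)^t\ln(1+ks)$, and $(1+ks)^t\le1+2ks^2\le3/2$. Also $1\le\ln(1+ks)/\ln2$. Therefore
$$I(P)\le2e\Bigl(\frac1{\ln2}+\frac32\Bigr)s\ln(1+ks)\le16\,s\ln(1+ks).$$

### G.3 Lower Bound in Part (a)

Put $m=k\theta$. Since $s\ln(1+ks)\le4\theta\ln(1+m)$, it suffices to prove $\tau_k(\lambda)=\Omega(\theta\ln(1+m))$ with a universal constant. Note that $\tau_k$ is nondecreasing in $k$, since symbols may be left unused. Let $m_0$ be a sufficiently large universal constant.

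**Case 1: $m\le m_0$.** Apply part (b) with alphabet size $k'=\min(k,\lfloor1/p\rfloor)\ge2$. Since $p\ge\theta/2$,
$$\tau_k(\lambda)\ge(k'-1)p^2\ge\tfrac14\min(kp^2,p)\ge\tfrac1{16}\theta\min(m,1)\ge\frac{\theta\ln(1+m)}{16m_0}.$$

For $m>m_0$ we use the following result of Marcus et al. [2015], obtained by repeated 2-lifts of $K_{d,d}$. For all $d\ge3$ and $j\ge0$, there is a simple $d$-regular bipartite graph $G_{d,j}$, with $d2^j$ vertices on each side, whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$.

Put $T=m^{1/4}$ and $J=\frac\theta3\ln T=\frac{\theta\ln m}{12}$. By Lemma 6, it suffices to find a source with
$$L\le e^J,\qquad I(P)\ge J/4,\qquad\rho(P)\le\frac{\theta}{3m^{1/4}}. \tag{15}$$

**Case 2: $m>m_0$ and $J\ge\ln2$.** Let $j=\lfloor J/\ln2\rfloor$ and $d=\lfloor k2^{-j}\rfloor$. Since $2^j\le m^{1/12}$ and $k\ge m$, we have $d\ge m^{11/12}/2\ge3$.

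Let $P$ be uniform on the edges of $G_{d,j}$. Then $L\in\{0,2^j\}$ and $I(P)=j\ln2\in[J/2,J]$. Moreover,
$$\rho(P)\le2/\sqrt d\le3m^{-11/24},\qquad\text{while}\qquad\theta\ge\frac{12\ln2}{\ln m}.$$
So (15) holds when $m_0$ is large.

**Case 3: $m>m_0$ and $J<\ln2$.** Choose $j\ge2$ with $J/4<2^{-j}\le J/2$, and let $d=\lfloor k2^{-j}\rfloor$. Since $k2^{-j}>m\ln m/48$, we have $d\ge3$ and $n=d2^j\in[k/2,k]$.

Let $P$ be uniform on the non-adjacent left-right pairs of $G_{d,j}$. Then $L\in\{0,(1-2^{-j})^{-1}\}$ and $I(P)=-\ln(1-2^{-j})\in[J/4,J]$. On vectors orthogonal to the constants, complementing the graph only changes the sign of its biadjacency matrix. Using $d\le kJ/2$ and $n-d\ge3k/8$, we get
$$\rho(P)\le\frac{2\sqrt d}{n-d}\le4\sqrt{\frac Jk}=4\theta\sqrt{\frac{\ln m}{12m}} .$$
Again (15) holds when $m_0$ is large. ∎
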